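\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\FDP}{\textnormal{FDP}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\RB}{R^{\textnormal{RB}}}
\newcommand{\slice}{\mathsf{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Rao--Blackwell theorem for FDR control:\\
merging and derandomizing discovery sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized knockoffs, sample splitting and other methods for false discovery
rate (FDR) control return different discoveries when rerun on the same data.
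Averaging their e-values removes this randomness, but it can also remove every
discovery. We prove a Rao--Blackwell theorem for the FDR. In any statistical
model, any procedure can be replaced by one that ranks the $K$ hypotheses using
a sufficient statistic and cuts the ranking at a random place. The new procedure
has exactly the same FDR and rejects each hypothesis with at least the same
probability. Some hypothesis gains strictly unless the original outputs are
nested given the statistic. The same rule merges arbitrarily dependent discovery
sets with no correction of the level. For $K\ge3$ and each $\alpha<1/2$, it is
uniformly most powerful among symmetric black-box rules that preserve level
$\alpha$ and report something when all inputs name the same single hypothesis.
We also find the cost of limiting the final randomization, for black-box rules
that must report something whenever the original procedure surely does. If such
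a rule draws from $J=o(\log K)$ data-dependent nonempty sets, its best
worst-case FDR is $(1+o(1))(1-K^{-\alpha/J})$ as $K\to\infty$. A fixed level is
preserved in the limit if and only if $J\ge(1-o(1))\log_2K$.
\end{abstract}

\tableofcontents

\section{Introduction}

The closure principle of \citet{xfr} represents every procedure that controls
the false discovery rate \citep[FDR;][]{bh} by a collection of e-values. Since
e-values can be averaged, it suggests a general way to combine procedures, or to
pool many runs of a randomized one. Such averaging underlies derandomized
knockoffs \citep{renbarber} and the fusion of discovery sets from different
studies \citep{banerjee}. It keeps the error guarantee, but the combined
procedure may be less powerful than each of its ingredients.

In estimation with convex loss, averaging over irrelevant randomness never hurts
\citep{rao,blackwell}. This paper shows that the FDR has a theorem of the same
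kind and the same generality, although the false discovery proportion is a ratio
and the action is a set. When the averaged e-values are turned back into a set
in the right way, the FDR is unchanged and no hypothesis becomes less likely to
be rejected. The conversion uses one uniform random variable. We prove that it
is optimal among black-box conversions, under a mild condition, and we determine
the worst-case cost of doing without that variable.

\paragraph{Problem setup.}
There are $K$ hypotheses, indexed by $[K]=\{1,\dots,K\}$, and $A^*\subseteq[K]$
is the unknown set of true nulls. A procedure maps the data $\mathbf X$, and
possibly an independent random seed, to a discovery set $R\subseteq[K]$. We
identify the procedure with $R$ and write
\[
\FDP_A(R)=\frac{|A\cap R|}{|R|\vee1},\qquad \FDR(R)=\E[\FDP_{A^*}(R)].
\]
Levels $\alpha$ lie in $(0,1)$. For a law $\mu$ on the subsets of $[K]$, define
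its \emph{rejection probabilities} and its \emph{weights} by
\[
\pi_i^\mu=\Prob_{R\sim\mu}(i\in R),\qquad
w_i^\mu=\E_{R\sim\mu}\left[\frac{\ind\{i\in R\}}{|R|\vee1}\right].
\]
A fixed set $R$ is treated as a point mass, so that $w^R$ is uniform on $R$ and
$w^\emptyset=0$. With the notation $w(A)=\sum_{i\in A}w_i$, we have
\begin{equation}\label{eq:linear}
\E_{R\sim\mu}[\FDP_A(R)]=w^\mu(A),\qquad
w^\mu([K])=\Prob_{R\sim\mu}(R\neq\emptyset).
\end{equation}
We say that $\nu$ \emph{dominates} $\mu$ if $\pi_i^\nu\ge\pi_i^\mu$ for every
$i$. This compares rejection probabilities, and does not require one realized
set to contain the other. A \emph{chain} is a family of sets that is totally
ordered by inclusion.

\paragraph{Averaging e-values.}
If $R$ controls the FDR at level $\alpha$, its canonical e-values are
$E_A=\FDP_A(R)/\alpha$ \citep[Theorem~1]{xfr}. Let $\mu$ be the conditional law
of $R$ given the data. Averaging over the seed gives the e-values
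$w^\mu(A)/\alpha$, and closure allows us to report any $S$ such that
$\FDP_A(S)\le w^\mu(A)$ for all $A$. Both sides are additive in $A$, so this is
equivalent to
\begin{equation}\label{eq:ebh}
w_i^\mu\ge1/|S|\quad\text{for all }i\in S.
\end{equation}
The largest such $S$ is the output of the eBH procedure \citep{wangramdas} on
the compound e-values $Kw_i^\mu/\alpha$. The weights sum to at most one, so no
nonempty set satisfies \eqref{eq:ebh} unless $w^\mu$ is exactly a uniform
distribution. A common remedy is to run the original procedure at a smaller
level, such as $\alpha/2$. This can lose discoveries in each run, and the
combined set can still be empty.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{A Rao--Blackwell theorem} (Theorem~\ref{thm:rb}). Every procedure is
dominated, at exactly the same FDR, by one that ranks the hypotheses using a
sufficient statistic and randomizes only the cut-off. We give an exact formula
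for the gain. Nothing is assumed about dependence or about why the original
procedure is valid.
\item \emph{The optimal way to merge discovery sets} (Theorem~\ref{thm:merge}).
Let $K\ge3$ and $\alpha<1/2$. The same rule is uniformly most powerful among
symmetric level-preserving rules that report something when all inputs are the
same singleton. Its weighted versions form a minimal complete class among
level-preserving rules that report something whenever all inputs are singletons.
\item \emph{The price of derandomization} (Theorem~\ref{thm:price}). Consider
black-box rules that report something whenever the original procedure surely
does. For deterministic rules, the best worst-case FDR is asymptotic to
$1-K^{-\alpha}$, so no correction of the level by a constant factor suffices for
all $K$. Drawing from about $\log_2K$ data-dependent sets is necessary and
sufficient to keep a fixed level in the limit.
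\end{itemize}

\paragraph{Paper outline.}
Section~\ref{sec:rb} constructs the Rao--Blackwellized procedure.
Section~\ref{sec:merge} proves its optimality, and Section~\ref{sec:price}
treats rules with few possible outputs. Section~\ref{sec:ext} covers other error
metrics and other cut-offs. Sections~\ref{sec:related} and~\ref{sec:conclusion}
discuss earlier work and what remains open.

\section{The Rao--Blackwellized procedure}\label{sec:rb}

Let $w\in[0,1]^K$ satisfy $w([K])\le1$, and let $U$ be uniform on $(0,1)$ and
independent of everything else. Define
\begin{equation}\label{eq:slice}
h_i(w)=\sum_{j=1}^K\min(w_i,w_j),\qquad S(w,U)=\{i\in[K]:h_i(w)>U\}.
\end{equation}
We call this the \emph{slice rule} and write $\slice(w)$ for the law of
$S(w,U)$. Each $h_i$ is concave, coordinatewise nondecreasing and positively
homogeneous.

\begin{lemma}\label{lem:slice}
\textnormal{(i)} The law $\slice(w)$ is supported on a chain. Its weights are
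$w_i$ and its rejection probabilities are $h_i(w)$.

\textnormal{(ii)} For every law $\mu$ and every $i$,
\begin{equation}\label{eq:gain}
h_i(w^\mu)-\pi_i^\mu=\sum_{j=1}^K\min(d_{ij},d_{ji})\ge0,\qquad
d_{ij}=\E_{R\sim\mu}\left[\frac{\ind\{i\in R,\ j\notin R\}}{|R|\vee1}\right].
\end{equation}
\end{lemma}

\begin{proof}
(i) The sets $S(w,u)$ decrease in $u$, and $0\le h_i(w)\le1$. This gives the
chain and the rejection probabilities. On $[0,\max_jw_j]$, the function
$H(t)=\sum_j\min(t,w_j)$ increases continuously and strictly from $0$ to
$w([K])$. Its right derivative is $N(t)=|\{j:w_j>t\}|$. The set $S(w,u)$ is
empty for $u\ge w([K])$, and it equals $\{j:w_j>t\}$ for $u=H(t)$. Substituting
$u=H(t)$ shows that the weight of $i$ is
\[
\int_0^{w_i}\frac1{N(t)}\,N(t)\,dt=w_i.
\]

(ii) Put $c_{ij}=\E_{R\sim\mu}[\ind\{i\in R,\ j\in R\}/(|R|\vee1)]$. Then
$w_i^\mu=c_{ij}+d_{ij}$ and $w_j^\mu=c_{ij}+d_{ji}$, so
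\[
\min(w_i^\mu,w_j^\mu)=c_{ij}+\min(d_{ij},d_{ji}).
\]
Now sum over $j$. Since $\sum_j\ind\{j\in R\}=|R|$, we have
$\sum_jc_{ij}=\pi_i^\mu$.
\end{proof}

Let $R$ be any procedure and let $T$ be a sufficient statistic. The choice
$T=\mathbf X$ is always available. By sufficiency, the conditional law $\mu_T$
of $R$ given $T$ can be taken to be the same for all distributions in the model.
We can therefore define the \emph{Rao--Blackwellized procedure}
\[
\RB=S(w^{\mu_T},U).
\]

\begin{theorem}\label{thm:rb}
Under every distribution in the model, the following hold almost surely.
\begin{enumerate}
\item[\textnormal{(a)}] $\E[\FDP_A(\RB)\mid T]=\E[\FDP_A(R)\mid T]$ for all
$A\subseteq[K]$. In particular, $\FDR(\RB)=\FDR(R)$, and the two procedures are
empty with the same probability.
\item[\textnormal{(b)}] $\Prob(i\in\RB\mid T)\ge\Prob(i\in R\mid T)$ for all
$i$. The inequality is strict if and only if, for some $j$, both
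$\{i\in R,\ j\notin R\}$ and $\{j\in R,\ i\notin R\}$ have positive probability
given $T$. Equality holds for all $i$ if and only if $\mu_T$ is supported on a
chain.
\item[\textnormal{(c)}] For every nondecreasing convex function $f$,
\[
\E[f(|\RB\setminus A^*|)\mid T]\ge\E[f(|R\setminus A^*|)\mid T].
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma~\ref{lem:slice}(i) and \eqref{eq:linear}. The
inequality in (b) and the condition for strictness follow from \eqref{eq:gain}.
A pair $i,j$ as in (b) exists exactly when the support of $\mu_T$ contains two
sets neither of which includes the other.

For (c), the set function $\varphi(S)=f(|S\setminus A^*|)$ is nondecreasing and
supermodular. Among laws with given rejection probabilities $\pi_i$, the
expectation of a supermodular function is maximized by the law of
$\{i:\pi_i>U\}$ \citep{lovasz}. By (b), the set $\{i:\pi_i^{\mu_T}>U\}$ is
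contained in $\RB$, and the claim follows.
\end{proof}

Call a level-$\alpha$ procedure \emph{admissible} if no other level-$\alpha$
procedure, possibly randomized, rejects each false null with at least the same
probability under every distribution, with strict inequality somewhere.

\begin{corollary}
Suppose that the distributions in the model are mutually absolutely continuous
and that each hypothesis is false under at least one of them. Then the
conditional law of an admissible procedure, given any sufficient statistic, is
almost surely supported on a chain.
\end{corollary}

\begin{proof}
Otherwise, for some $i$, the inequality in Theorem~\ref{thm:rb}(b) is strict on
an event of positive probability. That event also has positive probability under
a distribution for which hypothesis $i$ is false.
\end{proof}

\paragraph{The source of the gain.}
A discovery in a set of size $r$ uses weight $1/r$. Two hypotheses that appear
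in different runs use less weight when they are reported together, because the
set is then larger. The slice rule spends the saving on reporting them more
often.

\begin{example}[Three hypotheses]
Suppose that, given the data, $R$ is $\{1,2\}$ or $\{1,3\}$ with equal
probability. Then $\pi=(1,\frac12,\frac12)$ and $w=(\frac12,\frac14,\frac14)$.
By \eqref{eq:ebh}, eBH on the averaged e-values rejects nothing. The randomized
U-eBH procedure \citep{xuramdas}, which runs eBH at level $\alpha/U$, rejects
each hypothesis with probability $\frac34$. It therefore loses power for
hypothesis $1$. The slice rule reports $\{1,2,3\}$ with probability $\frac34$
and $\{1\}$ otherwise, which gives $\pi=(1,\frac34,\frac34)$.
\end{example}

\begin{example}[Sample splitting]
The gain can be large. Let $Z_i\sim N(\theta_i,1)$ be independent full-sample
statistics, where $K_1$ of the means equal $\theta>0$ and the others are zero.
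The half-sample statistics are $(Z_i+\xi_i)/\sqrt2$, with independent standard
normal $\xi_i$. Let $R$ apply Bonferroni's threshold $t=\bar\Phi^{-1}(\alpha/K)$
to them, where $\bar\Phi$ is the standard normal tail. Each signal is found with
probability $p=\bar\Phi(\Delta)$, where $\Delta=t-\theta/\sqrt2$. Suppose that
$p\to0$ and $K_1p\ge1$, and take $T=(Z_1,\dots,Z_K)$.

Put $v_i=\Prob(i\in R\mid T)=\bar\Phi(\sqrt2t-Z_i)$. Jensen's inequality gives
$w_i\ge v_i/(1+\sum_{k\ne i}v_k)$. For two distinct signals $i$ and $j$,
independence and a second use of Jensen's inequality give
\[
\E\min(w_i,w_j)\ge\E\,\frac{\min(v_i,v_j)}{2+\sum_{k\neq i,j}v_k}
\ge\frac{\bar\Phi(\sqrt2\Delta/3)^2\,\bar\Phi(2\sqrt2\Delta/3)}{3+K_1p}
=\frac{p^{4/3+o(1)}}{3+K_1p}.
\]
Here we restricted to the event $\min(Z_i,Z_j)\ge\theta+\sqrt2\Delta/3$. Summing
over $j$ shows that $\RB$ finds each signal with probability at least
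$p^{1/3+o(1)}$, at the same FDR as $R$.
\end{example}

\begin{example}[Fixed-design knockoffs]
Sufficiency can help even when there is no seed. Let
$y\sim N(X\beta,\sigma^2I_n)$, where $X$ has $K$ linearly independent columns,
$n>2K$ and $K\ge1+2/\alpha$. The knockoffs of \citet{barbercandes} have the form
$\tilde X=XB+QC$, where the $K$ columns of $Q$ are orthonormal and orthogonal to
those of $X$. Assume that $C$ is invertible, and run knockoff+ with
$W_i=|X_i^\top y|-|\tilde X_i^\top y|$.

Given $T=(X^\top y,\|y\|^2)$, the vector $Q^\top y$ has a positive density on a
centered ball whose radius is the residual norm. If $X^\top y$ has no zero entry
and that radius is large enough, every sign pattern of $W$ has positive
conditional probability. When $W_j$ is the only negative entry, the output is
$[K]\setminus\{j\}$. By Theorem~\ref{thm:rb}(b), $\RB$ has a strictly larger
rejection probability for every variable, under every $(\beta,\sigma)$.
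\end{example}

\paragraph{Computation from finitely many runs.}
The law $\mu_T$ need not be known exactly. Given discovery sets $R_1,\dots,R_M$
and a fixed probability vector $\lambda$, put $\bar w=\sum_m\lambda_mw^{R_m}$.
Sorting $\bar w$ computes $S(\bar w,U)$ in time $O(MK+K\log K)$.

\begin{proposition}\label{prop:runs}
Under any dependence among $R_1,\dots,R_M$,
\[
\FDR(S(\bar w,U))=\sum_m\lambda_m\FDR(R_m),\qquad
h_i(\bar w)\ge\sum_m\lambda_m\ind\{i\in R_m\}.
\]
If the sets are independent draws from $\mu_T$ given $T$, and $\lambda_m=1/M$,
then $\Prob(i\in S(\bar w,U)\mid T)$ is nondecreasing in $M$. It equals
$\Prob(i\in R\mid T)$ for $M=1$ and converges to $\Prob(i\in\RB\mid T)$.
\end{proposition}

\begin{proof}
For the display, apply Lemma~\ref{lem:slice} to the law that puts mass
$\lambda_m$ on $R_m$. The mean of $M+1$ vectors is the average of their
leave-one-out means, so concavity of $h_i$ gives monotonicity in $M$. The law of
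large numbers and bounded convergence give the limit.
\end{proof}

\begin{remark}\label{rem:tails}
The mean of the FDP is preserved, but its distribution is not. Suppose that
every run reports the same nine signals and one of $n$ nulls, chosen uniformly.
The FDP is then always $0.1$. The slice rule reports everything with probability
$(n+9)/(10n)$, and only the nine signals otherwise. Thus tail bounds for the FDP
do not carry over, and some of the added rejections may be nulls.
\end{remark}

\section{A complete class for merging discovery sets}\label{sec:merge}

We now ask whether another use of the same information could do better. A
\emph{merging rule} $\Psi$ maps $M\ge1$ inputs $(\mu_1,\dots,\mu_M)$ measurably
to a law on the subsets of $[K]$, from which the output is drawn. Its domain is
either all $M$-tuples of sets or all $M$-tuples of laws. The first case
describes the merging of $M$ discovery sets. The second, with $M=1$, describes a
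\emph{wrapper} that sees the whole conditional law of a procedure. In both cases
the rule is a black-box rule, in that it sees nothing else.

The rule \emph{preserves level $\alpha$} if, in every model, its output has FDR
at most $\alpha$ whenever each of its data-dependent inputs does. It is
\emph{symmetric} if it ignores the order of its inputs. It is \emph{responsive}
if its output is surely nonempty when all inputs are the same singleton, and
\emph{decisive} if this holds whenever all inputs are singletons. One rule
dominates another if its output law does so at every input. For a probability
vector $\lambda$, let
\[
\Psi_\lambda(\mu_1,\dots,\mu_M)=\slice\Big(\sum_m\lambda_mw^{\mu_m}\Big).
\]
By Lemma~\ref{lem:slice}(i), this rule is decisive and preserves every level.

\begin{theorem}\label{thm:merge}
Let $K\ge3$ and $\alpha<1/2$, and let $\Psi$ preserve level $\alpha$.
\begin{enumerate}
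\item[\textnormal{(a)}] If $\Psi$ is symmetric and responsive, it is dominated
by $\Psi_{(1/M,\dots,1/M)}$. In particular, Rao--Blackwellization dominates
every responsive wrapper that preserves level $\alpha$.
\item[\textnormal{(b)}] If $\Psi$ is decisive, it is dominated by $\Psi_\lambda$
for some $\lambda$.
\item[\textnormal{(c)}] If $\Psi$ dominates some $\Psi_\lambda$, then the two
rules have the same rejection probabilities at every input.
\end{enumerate}
\end{theorem}

\begin{proof}
For a given input, let $y$ be the weight vector of the output, and put
$x(A)=(w^{\mu_1}(A),\dots,w^{\mu_M}(A))$.

\emph{Step 1: an affine bound.} Fix $A$, and let $\mathcal C$ be the convex hull
of the points $(x(A),y(A))$ over all inputs. Any finitely supported distribution
of inputs arises in a model with null set $A$: take the input itself as the
data. Hence $\mathcal C$ is disjoint from the open convex set
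$(-\infty,\alpha)^M\times(\alpha,\infty)$. A separating hyperplane gives
$b_0,b_1,\dots,b_M\ge0$, not all zero, such that
\[
b_0(y(A)-\alpha)\le\sum_mb_m(x_m(A)-\alpha)\quad\text{at every input}.
\]
When all inputs are empty, $x(A)=0$. This rules out $b_0=0$, so we scale to
$b_0=1$. The same input, together with $y(A)\ge0$, gives $\sum_{m\ge1}b_m\le1$.
We thus have a vector $b^A\ge0$ with $e_A\coloneqq1-\sum_mb_m^A\ge0$ and
\begin{equation}\label{eq:affine}
y(A)\le\alpha e_A+b^A\cdot x(A)\quad\text{at every input}.
\end{equation}

\emph{Step 2: the constant vanishes.} Let $\Psi$ be responsive, and let $A$ and
$A^c$ both be nonempty. Take all inputs equal to $\{i\}$ for some $i\in A$. By
\eqref{eq:affine},
\[
1=y(A)+y(A^c)\le\alpha e_A+(1-e_A)+\alpha e_{A^c},
\]
so $e_A\le\alpha(e_A+e_{A^c})$. The same bound holds for $e_{A^c}$. Since
$\alpha<1/2$, adding the two bounds gives $e_A=e_{A^c}=0$. Therefore $b^A$ is a
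probability vector and
\begin{equation}\label{eq:homog}
y(A)\le b^A\cdot x(A)\quad\text{at every input}.
\end{equation}

\emph{Step 3: the weights agree.} We show that, in (a) and (b), there is a
single $\lambda$ such that
\begin{equation}\label{eq:pool}
y_i\le\sum_m\lambda_mw_i^{\mu_m}\quad\text{for all $i$, at every input}.
\end{equation}
In (a), average \eqref{eq:homog} for $A=\{i\}$ over all orderings of the inputs.
This gives \eqref{eq:pool} with $\lambda_m=1/M$.

In (b), consider inputs that are all singletons. Then $y(A)+y(A^c)=1$, and
\eqref{eq:homog} for $A$ and $A^c$ gives
\[
b^{A^c}\cdot x(A)\le y(A)\le b^A\cdot x(A).
\]
Here $x(A)$ can be any vector in $\{0,1\}^M$. As $b^A$ and $b^{A^c}$ are
probability vectors, they must be equal, and so $y(A)=b^A\cdot x(A)$ at such
inputs. Now take distinct $i,j,k$. Let input $m$ be $\{i\}$ and let all other
inputs be $\{k\}$. Then
\[
b_m^{\{i,j\}}=y_i+y_j=b_m^{\{i\}}+0.
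\]
Exchanging $i$ and $j$ gives $b^{\{i\}}=b^{\{j\}}$. This common vector is the
$\lambda$ in \eqref{eq:pool}.

\emph{Step 4: domination.} By Lemma~\ref{lem:slice}(ii), $\Psi$ rejects $i$ with
probability at most $h_i(y)$. By \eqref{eq:pool}, this is at most
$h_i(\sum_m\lambda_mw^{\mu_m})$, which proves (a) and (b).

For (c), suppose all inputs are singletons. Then $\Psi_\lambda$ rejects a
hypothesis of largest weight with probability one, and hence so does $\Psi$.
Thus $\Psi$ is decisive, and by (b) it is dominated by some $\Psi_{\lambda'}$.
When input $m$ is $\{1\}$ and the others are empty, $\Psi_\lambda$ and
$\Psi_{\lambda'}$ reject hypothesis $1$ with probabilities $\lambda_m$ and
$\lambda'_m$. So $\lambda\le\lambda'$ coordinatewise, which forces
$\lambda=\lambda'$.
\end{proof}

Some condition like responsiveness is needed. The rule that ignores its inputs
and rejects everything with probability $\alpha$ preserves the level, and no
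$\Psi_\lambda$ dominates it. The proof also shows that a deterministic rule
cannot combine its inputs without sometimes discarding all of them.

\begin{corollary}\label{cor:dictator}
Let $K\ge3$ and $\alpha<1/2$. Suppose that a deterministic rule for merging $M$
sets preserves level $\alpha$, and returns a nonempty set whenever all inputs
are nonempty. Then there is a fixed $m$ such that it returns $R_m$ at all such
inputs.
\end{corollary}

\begin{proof}
At such inputs both sides of \eqref{eq:pool} sum to one. Hence
$\sum_m\lambda_mw^{R_m}$ is the uniform distribution on the output. Choose $m$
with $\lambda_m>0$, let $R_m=\{1,2\}$, and let the other inputs be $\{1\}$.
Uniformity requires $1-\lambda_m/2=\lambda_m/2$, so $\lambda_m=1$.
\end{proof}

\section{The price of derandomization}\label{sec:price}

An analyst may accept a larger FDR in return for fewer possible outputs. Say
that a wrapper $\Psi$ has \emph{menu size} $J$ if, for every $\mu$, the law
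$\Psi(\mu)$ charges at most $J$ nonempty sets, and charges $\emptyset$ only if
$\mu$ does. The \emph{worst-case FDR} of a wrapper is the supremum of its FDR
over all models and all input procedures with FDR at most $\alpha$. Let
$\beta_K(\alpha,J)$ be the infimum of this quantity over wrappers with menu size
$J$.

\begin{theorem}\label{thm:price}
Let $K\to\infty$, with $J\ge1$ depending on $K$.
\begin{enumerate}
\item[\textnormal{(a)}] If $J=o(\log K)$, then, uniformly in $\alpha\in(0,1)$,
\[
\beta_K(\alpha,J)=(1+o(1))\big(1-K^{-\alpha/J}\big).
\]
For $J=1$, this remains true if the wrapper must be deterministic.
\item[\textnormal{(b)}] For fixed $\alpha\in(0,1)$, we have
$\beta_K(\alpha,J)\to\alpha$ if and only if $\liminf J/\log_2K\ge1$.
\end{enumerate}
\end{theorem}

The only power requirement in this theorem is that the output be nonempty
whenever the input surely is. Proposition~\ref{prop:menu} below adds that, when
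$J/\log K\to\infty$, one can keep the rejection probabilities of $\RB$ up to
$o(1)$ as well as the level up to a factor $1+o(1)$.

\subsection{Rounding the weights}

The slice rule has one nonempty output for each distinct positive weight. To get
a small menu, we round the weights to a geometric grid. The offset of the grid
must work for all null sets at once. For $\rho>0$, define the concave increasing
function
\[
g_\rho(x)=\frac{1-e^{-\rho x}}{1-e^{-\rho}},\qquad x\in[0,1].
\]
Given probability vectors $w>0$ and $v$, list the indices in nonincreasing order
of $v_i/w_i$. Let $\Lambda$ be the polygon through the points $(w(I),v(I))$,
where $I$ runs over the initial segments of this list. It is concave and
nondecreasing, and the Neyman--Pearson lemma gives $v(A)\le\Lambda(w(A))$ for
all $A$.

\begin{lemma}\label{lem:cycle}
For every probability vector $w$ and every $\rho>0$, there is a probability
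vector $v\ge e^{-\rho}w$ such that the ratio of any two positive entries of $v$
is an integer power of $e^\rho$, and
\[
v(A)\le g_\rho(w(A))\quad\text{for all }A\subseteq[K].
\]
\end{lemma}

\begin{proof}
Set $v_i=0$ where $w_i=0$, and discard these indices. Let $\theta_i\in[0,\rho)$
be the residue of $\log w_i$ modulo $\rho$. Label the remaining indices
$1,\dots,n$ so that $\theta_1\le\dots\le\theta_n$, and extend both sequences by
$w_{i+n}=w_i$ and $\theta_{i+n}=\theta_i+\rho$. Define
\[
z_i=w_ie^{-\theta_i},\qquad N_i=\sum_{j\ge i}z_j,\qquad
\psi_i=\log N_i+\rho\sum_{1\le j<i}w_j.
\]
Each $z_i$ is an integer power of $e^\rho$, and $N_{i+n}=e^{-\rho}N_i$. Since
$w_1+\dots+w_n=1$, the sequence $\psi$ has period $n$. Let $r$ minimize it, and
put
\[
v_i=\frac{z_i}{(1-e^{-\rho})N_r},\qquad r\le i<r+n,
\]
where the indices of $v$ are read modulo $n$. These entries sum to one.

For $I=\{r,\dots,r+k-1\}$ with $0\le k\le n$, the inequality
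$\psi_{r+k}\ge\psi_r$ says that $N_{r+k}/N_r\ge e^{-\rho w(I)}$. Therefore
\[
v(I)=\frac{1-N_{r+k}/N_r}{1-e^{-\rho}}\le g_\rho(w(I)).
\]
The ratios $v_i/w_i$ are proportional to $e^{-\theta_i}$, so they are
nonincreasing on $r\le i<r+n$. The sets $I$ thus give the vertices of $\Lambda$,
and concavity of $g_\rho$ yields $\Lambda\le g_\rho$. Finally, the ratios vary
by a factor of at most $e^\rho$, and the largest is at least one. Hence
$v\ge e^{-\rho}w$.
\end{proof}

\begin{proposition}\label{prop:menu}
Let $J\ge1$, $\varepsilon\in(0,1)$ and $\rho=J^{-1}\log(K/\varepsilon)$. There
is a wrapper with menu size $J$ and nested outputs whose worst-case FDR is at
most $g_\rho(\alpha)/(1-\varepsilon)$ for every $\alpha$. At input $\mu$, it
rejects $i$ with probability at least $e^{-\rho}h_i(w^\mu)-\varepsilon$.
\end{proposition}

\begin{proof}
Let $a=w^\mu([K])$. If $a=0$, report nothing. Otherwise apply
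Lemma~\ref{lem:cycle} to $w^\mu/a$, and let $t_1>t_2>\cdots$ be the distinct
positive entries of $v$, followed by zeros. The law $\slice(v)$ gives the set
$S_l=\{i:v_i\ge t_l\}$ probability $|S_l|(t_l-t_{l+1})$. The sets with $l>J$
therefore have total probability at most
$Kt_{J+1}\le Ke^{-J\rho}=\varepsilon$.

With probability $a$, draw from $\slice(v)$ conditioned on $l\le J$, and
otherwise report nothing. The weight of any $A$ is then at most
\[
\frac{a\,v(A)}{1-\varepsilon}\le\frac{a\,g_\rho(w^\mu(A)/a)}{1-\varepsilon}
\le\frac{g_\rho(w^\mu(A))}{1-\varepsilon},
\]
because $g_\rho$ is concave and vanishes at zero. Jensen's inequality gives the
FDR bound. The probability of rejecting $i$ is at least
$a(h_i(v)-\varepsilon)\ge e^{-\rho}h_i(w^\mu)-\varepsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

Throughout, $\varepsilon=1/\log K$ and $n=\lceil\log K\rceil$. We use the fact
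that multiplying $x$ by $1+o(1)$ multiplies $1-e^{-x}$ by $1+o(1)$, uniformly in
$x>0$.

\paragraph{Upper bound in (a).}
In Proposition~\ref{prop:menu} we have $\rho=(1+o(1))J^{-1}\log K\to\infty$,
which gives the bound. For a deterministic wrapper, take $J=1$ and report the
single set on the menu exactly when $a\ge1-\varepsilon$. This multiplies the
weights by at most $1/(1-\varepsilon)$.

\paragraph{A hard input.}
Both lower bounds use the probability vector
\[
w_i=\frac{\gamma}{i\vee n},\qquad
\frac1\gamma=\sum_{i=1}^K\frac1{i\vee n}=(1+o(1))\log K.
\]
The law $\mu=\slice(w)$ has weights $w$ and does not charge $\emptyset$. Fix a
wrapper $\Psi$ with menu size $J$. Then $\Psi(\mu)$ is supported on at most $J$
nonempty sets $S_l$, and its weight vector $v$ sums to one.

For any $A$ and any $q\in[0,1]$, consider a model with null set $A$ in which the
input is $\mu$ with probability $q$, and is $\emptyset$ otherwise. The input
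procedure has FDR $q\,w(A)$, and the wrapper has FDR at least $q\,v(A)$.

\paragraph{Lower bound in (a).}
Put $x=\alpha/(\gamma J)$ and $x'=\max(x,n^{-1/2})$. Consider a set $S_l$ on the
menu, of size $k$, and let
\[
D_j=\sum_{i=k-j+1}^k\frac1{i\vee n},\qquad 0\le j\le k.
\]
The $i$th smallest index in $S_l$ is at least $i$. So the $j$ largest indices in
$S_l$ have total $w$-weight at most $\gamma D_j$. For $j<k$ we have
$D_j\le\log(k/(k-j))$, that is, $j/k\ge1-e^{-D_j}$.

Choose the smallest $j$ with $D_j\ge x'$, or $j=k$ if there is none. Let $A_l$
consist of the $j$ largest indices in $S_l$. The increments of $D_j$ are at most
$1/n$, so in either case
\[
w(A_l)\le\gamma(x'+1/n)\le\gamma x'(1+n^{-1/2}),\qquad
\FDP_{A_l}(S_l)\ge1-e^{-x'}.
\]
Take $A=\bigcup_lA_l$ and $q=x/\{x'(1+n^{-1/2})\}\le1$. Then $q\,w(A)\le\alpha$,
and the wrapper has FDR at least
\[
\frac{x}{1+n^{-1/2}}\cdot\frac{1-e^{-x'}}{x'}
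\ge\frac{\exp(-n^{-1/2})}{1+n^{-1/2}}\,(1-e^{-x}).
\]
The inequality is immediate if $x'=x$. If $x'=n^{-1/2}$, it follows from
$(1-e^{-x'})/x'\ge e^{-x'}$ and $x\ge1-e^{-x}$. Since
$x=(1+o(1))(\alpha/J)\log K$, this proves (a).

\paragraph{Sufficiency in (b).}
We always have $\beta_K(\alpha,J)\ge\alpha$: use the hard input with $A=[K]$ and
$q=\alpha$. For the upper bound, let $\nu$ be any input and let $a=w^\nu([K])$.
Report nothing if $a=0$. Otherwise put $u=w^\nu/a$ and
$L=\lceil\log_2(K/\varepsilon)\rceil$. Binary expansion defines sets
$B_0,\dots,B_L$ by
\[
2^{-L}\lfloor2^Lu_i\rfloor=\sum_{l=0}^L2^{-l}\ind\{i\in B_l\}.
\]
The numbers $q_l=2^{-l}|B_l|$ sum to at least $1-\varepsilon$. Keep the
$\min(J,L+1)$ largest of them. Their sum $Q$ satisfies
\[
Q\ge(1-\varepsilon)\min\{1,J/(L+1)\}.
\]
Report each retained $B_l$ with probability $aq_l/Q$, and report nothing with
probability $1-a$. The output weights are at most $w^\nu/Q$. If
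$\liminf J/\log_2K\ge1$, the lower bound on $Q$ tends to one, and so
$\beta_K(\alpha,J)\to\alpha$.

\paragraph{Necessity in (b).}
Suppose that $J\le(1-\delta)\log_2K$ along a subsequence, with $\delta\in(0,1)$
fixed, and return to the hard input. Let $t_l$ be the probability of $S_l$
divided by $|S_l|$, with the sets labeled so that $t_1\le t_2\le\cdots$. Put
$\sigma_0=0$ and $\sigma_l=t_1+\dots+t_l$. Every $v_i$ is a subset sum of the
$t_l$. If $\sigma_{l-1}<v_i\le\sigma_l$, that sum must contain a term of index
at least $l$, so $v_i\ge t_l$ and $2v_i>\sigma_{l-1}+t_l=\sigma_l$. Thus every
positive $v_i$ lies in one of the intervals $[\sigma_l/2,\sigma_l]$.

Let $\eta=\delta/8$ and $G=\{i:e^{-\eta}\le v_i/w_i\le e^\eta\}$. For $i\in G$,
the weight $w_i$ lies in one of at most $J$ intervals whose endpoints have ratio
$2e^{2\eta}$. The indices $i>n$ with $\gamma/i$ in one such interval have total
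weight at most $\gamma(\log2+2\eta+1/n)$. The indices $i\le n$ have total weight
$\gamma$. Hence, for large $K$ in the subsequence,
\[
w(G)\le\gamma+\gamma J(\log2+2\eta+1/n)\le1-\delta/2.
\]
It follows that $\frac12\sum_i|v_i-w_i|\ge c$, where
$c=\delta(1-e^{-\eta})/4$.

The concave function $\Lambda(x)-x$ vanishes at $0$ and $1$, and its maximum is
$\frac12\sum_i|v_i-w_i|$. Therefore
$\Lambda(\alpha)\ge\alpha+c\min(\alpha,1-\alpha)$. Let $A$ be the shortest
initial segment in the definition of $\Lambda$ with $w(A)\ge\alpha$, and let
$q=\alpha/w(A)$. Then $v(A)\ge\Lambda(\alpha)$, and $q\to1$ because
$\max_iw_i\to0$. The input procedure has FDR $\alpha$, while the wrapper has FDR
at least $\alpha+c\min(\alpha,1-\alpha)-o(1)$. This bound does not depend on the
wrapper, which proves (b). \qed

\section{Extensions}\label{sec:ext}

\paragraph{Other error metrics.}
Closure applies to every expected loss, so it is natural to ask which losses
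have a Rao--Blackwell theorem. We answer this for
\[
F_A(R)=\frac{|A\cap R|}{f(|R|\vee1)},
\]
where $f:[0,\infty)\to[0,\infty)$ is concave and nondecreasing, with $f(1)>0$.

\begin{proposition}
The following are equivalent.
\begin{enumerate}
\item[\textnormal{(i)}] For every $K$, every law $\mu$ is dominated by a law
$\nu$ that is supported on a chain and satisfies
$\E_\nu F_A\le\E_\mu F_A$ for all $A$.
\item[\textnormal{(ii)}] There are $\kappa,c\ge0$ such that $f(k)=\kappa k+c$
for all integers $k\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Assume (ii). Put $w_i=\E_\mu F_{\{i\}}$ and $N(t)=|\{j:w_j>t\}|$. Let $\nu$
report $\{j:w_j>t\}$, where $t$ has subprobability density $f(N(t))$ on
$(0,\max_jw_j)$, and let it report nothing with the remaining probability. The
density has total mass
\[
\kappa\sum_jw_j+c\max_jw_j
\le\E_\mu\left[\ind\{R\ne\emptyset\}\frac{\kappa|R|+c}{f(|R|\vee1)}\right]\le1.
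\]
As in Lemma~\ref{lem:slice}, $\E_\nu F_{\{i\}}=w_i$, so all expected losses are
preserved. Moreover,
\[
\pi_i^\nu=\kappa\sum_j\min(w_i,w_j)+cw_i
\ge\E_\mu\left[\ind\{i\in R\}\frac{\kappa|R|+c}{f(|R|\vee1)}\right]=\pi_i^\mu.
\]

Now assume (i), and let $\kappa=\lim_{x\to\infty}f(x)/x$. Fix $k\ge1$, and let
$\mu$ report $[k]$ together with one of $n$ further hypotheses, chosen
uniformly. Every set charged by $\nu$ contains $[k]$. Let $q$ be the probability
under $\nu$ of a strictly larger set. Since these sets form a chain, some $j>k$
belongs to all of them. The constraints for $A=\{j\}$ and $A=\{1\}$ give
\[
\frac q{f(k+n)}\le\frac1{nf(k+1)},\qquad\frac{1-q}{f(k)}\le\frac1{f(k+1)}.
\]
Hence $f(k+1)-f(k)\le qf(k+1)\le f(k+n)/n$, which tends to $\kappa$ as
$n\to\infty$. Concavity gives $f(k+1)-f(k)\ge\kappa$ and $f(1)\ge\kappa$, and
(ii) follows.
\end{proof}

The metrics in (ii) include the FDR, the expected number of false discoveries,
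and the modified FDR of \citet{barbercandes}, whose denominator is
$|R|+1/\alpha$.

\paragraph{Other cut-offs.}
If the uniform variable in \eqref{eq:slice} is replaced by an independent
variable on $(0,1)$ with density at most $c$, the FDR is multiplied by at most
$c$. For example, drawing it uniformly from $(\frac14,\frac34)$ avoids the most
extreme cut-offs, at the cost of a factor of two. If the original procedure was
run at level $\alpha/c$, one may use $S(w^\mu,U/c)$ at level $\alpha$. This set
always contains the output of eBH at level $\alpha$ on the averaged canonical
e-values. Indeed, if that output $S$ is nonempty, then $w_j^\mu\ge1/(c|S|)$ for
all $j\in S$, and so $h_i(w^\mu)\ge1/c$ for all $i\in S$.

\section{Related work}\label{sec:related}

\paragraph{Closure and complete classes.}
Our starting point is the closure principle of \citet{xfr}, developed further by
\citet{merged}. These papers observe that closing the canonical e-values of a
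procedure does not enlarge its discovery set. Improvements such as closed BH
\citep{goeman} therefore use the structure of a particular procedure.
Theorem~\ref{thm:rb} shows that the canonical e-values do yield improvements
once they are conditioned on a sufficient statistic. \citet{sunwang} prove
complete class theorems for procedures whose inputs are one e-value per
hypothesis, and the threshold $\alpha<1/2$ appears in their work too. The inputs
in Theorem~\ref{thm:merge} are instead arbitrary FDR controlling sets. Step~1 of
its proof is a bounded analogue of the characterization of e-merging functions
by \citet{wang}. Step~3 follows the classical argument for linear opinion pools
\citep{mcconway}. \citet{deroos} study Rao--Blackwellization of a single
e-variable.

\paragraph{Aggregating discovery sets.}
The weights $w_i^\mu$ are the inclusion rates of \citet{dai}, who threshold them
and obtain asymptotic FDR control. Finite-sample aggregation by averaging
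compound e-values and applying eBH is due to \citet{renbarber}, and was extended
to general procedures by \citet{banerjee}, \citet{ignatiadis} and
\citet{lizhang}. Conditional calibration improves knockoffs \citep{luo} and eBH
\citep{leeren} by using distributional knowledge to spend unused error budget.
In particular, fixed-design knockoffs were already known to be improvable. Our
improvement leaves the FDR unchanged and, with $T=\mathbf X$, only needs reruns
of the procedure. For confidence sets, majority vote is a deterministic merger
that loses a factor of two \citep{gasparin}. Theorem~\ref{thm:price} rules out
any constant factor for deterministic FDR wrappers that preserve nonemptiness.

\paragraph{Randomized rounding of e-values.}
\citet{xuramdas} use external randomness to improve eBH. Further rules for a
given vector of e-values are developed by \citet{bairamdas} and
\citet{bosebartroff}. These works are the closest to the slice rule, and we
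claim no priority for that rule as a way of rounding a fixed vector. Writing a
distribution as a mixture of uniform distributions on its level sets is
classical, and is the basis of slice sampling \citep{neal}. Our contributions
are the domination of an arbitrary original procedure, the complete class for
merging, and the sharp cost of small menus. The choice of offset in
Lemma~\ref{lem:cycle} adapts the cycle lemma of \citet{dvoretzky}. The harmonic
weights in our lower bounds play the same role as the harmonic sum of
\citet{by}.

\section{Conclusion}\label{sec:conclusion}

When procedures are judged by their FDR and their rejection probabilities, there
is never a reason to randomize the order of the hypotheses, or to base it on
more than a sufficient statistic. The slice rule removes such variation without
changing the FDR, and it can be computed from repeated runs. Randomness in the
cut-off behaves differently, since removing it by a black-box rule can cost a
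factor of order $\log K$.

Two questions remain. Our lower bounds are worst cases over all models, so
specific methods such as knockoffs may admit cheaper deterministic versions.
Also, in view of Remark~\ref{rem:tails}, it would be useful to know how much of
the gain survives under an additional constraint on the tail of the FDP.

\end{document}
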